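# Detection limits and optimal tests for regular Markov traits on trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A binary response, driven by a hidden Markov process, is observed once at each of the $n$ leaves of a given tree. We determine when any test can distinguish the responses from independent ones, for a class of *regular* models. Provided neither response value is rare, this class contains all finite-state Markov processes without rare states on dendrograms (ultrametric trees), and random change points with a bounded standardized prior on arbitrary trees. In this class the Kullback–Leibler divergence from independence is, up to constants, a log-determinant of the pairwise correlations. The total variation distance has order $\min(1,\sqrt F)$, where $F$ is the sum of the squared pairwise correlations. The constants do not depend on the tree.

On dendrograms, and under a mixing condition, we also find optimal tests. If the correlation matrix approaches the identity in operator norm and $F$ has a positive finite limit, Moran's statistic weighted by the true correlations is asymptotically most powerful. If the process is unknown and the correlation matrix has bounded norm, the threshold is $F\asymp\sqrt{\log n}$ on every dendrogram with distinct heights. A single statistic, which uses only the order of the merges, attains it.

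---

Behr, Ansari, Munk and Holmes (1) test for association between a tree and a response by searching for *active nodes*, at which the success probability changes. The power guarantees for their method, `treeSeg`, require segments and jumps that are large enough to be seen one at a time. An evolving trait may instead change many times, each time slightly, as in the random change-point model of (2). Many statistics are in use for such traits, and they have mainly been compared by simulation (3). This leaves open when dependence on a given tree can be detected at all, and which test detects it best.

The difficulty is that the likelihood of a hidden Markov model involves joint moments of all orders, which pairwise correlations do not determine. In the related problem of reconstructing the root state, second moments give the correct threshold for the symmetric two-state chain (4) but not for general chains (5). We show that detection behaves differently for regular models (Definition 1).

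- First, a quadratic statistic retains a constant fraction of all the evidence against independence, on every tree and at every signal strength (Theorem 1).
- Second, for mixing models on dendrograms with diffuse correlations, Moran's statistic with the true weights asymptotically loses nothing (Theorem 2).
- Third, for mixing models on dendrograms with distinct heights and bounded correlation matrices, we determine the order of the cost of not knowing the model (Theorem 3).

The closest earlier results concern the symmetric two-state model. Its leaf moments are products of pairwise correlations (7), which immediately bounds its $\chi^2$ divergence from independence by $e^F-1$. That formula underlies the total variation bounds of (8), and it is not available for general chains. Singh, Nowak and Calderbank (9) give a sufficient condition for detecting such a pattern in Gaussian noise on a regular tree. Janson and Mossel (6) show that the second eigenvalue governs root reconstruction for general chains when the leaves are sufficiently noisy. Our Lemma 1 is perturbative in a similar spirit, but Theorem 1 needs no added noise. For Gaussian fields the likelihood is itself quadratic; see (10) for detection limits, and (12) for Moran's statistic (11) as a score test. Newman (13) controls joint dependence by summed covariances under positive association, which is not assumed here.

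## 1. Methods

Let $T$ be a rooted binary tree with leaves $1,\dots,n$, where $n\ge2$. Multifurcations can be represented by edges along which nothing changes. We write $\mathrm{pa}(v)$ for the parent of $v$, $\mathrm{Off}(v)$ for the leaves below $v$, and $i\wedge j$ for the most recent common ancestor of $i$ and $j$.

In a *Markov model* on $T$, states $X_v$ are generated from the root downwards, each independently given the state of its parent. Only the leaf values $X_i=Y_i$ are observed. Any observation noise is part of the last transition.

Except in Theorem 4 and Section 2A, we take $Y_i\in\{0,1\}$ with $\Pr(Y_i=1)=p$ for all $i$, and put $\xi_i=(Y_i-p)/\sqrt{p(1-p)}$. Let $P$ be the law of $Y$, and let $P_0$ be the law of independent responses with the same marginals. Let $R=(\rho_{ij})$ be the correlation matrix under $P$, and define

$$B=R-\mathrm{Id},\qquad F=\sum_{i<j}\rho_{ij}^2,\qquad \Psi=-\log\det\frac{\mathrm{Id}+R}{2}.$$

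The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. For random variables, $\|\cdot\|_q$ is the $L^q$ norm.

**A. Regular models.**

*Definition 1.* A Markov model is *$K$-regular* if there are numbers $\theta_v\in[0,1]$ and functions $g_v=g_v(X_v)$ with mean zero and variance one, with $g_i=\xi_i$ at the leaves, such that for all values of the states

$$E[g_v\mid X_{\mathrm{pa}(v)}]=\theta_v\,g_{\mathrm{pa}(v)},\qquad |g_v|\le K,\qquad \operatorname{Var}(g_v\mid X_{\mathrm{pa}(v)})\le K^2(1-\theta_v^2).\tag*{[1]}$$

The last inequality is required only at inner nodes. At the root there is no conditioning and $\theta_v=0$.

We attach $\theta_v$ to the edge above $v$, and write $\theta_{vw}$ for the product along the path from $v$ to $w$. Thus $\rho_{ij}=\theta_{ij}$. The model is *$\gamma$-mixing*, with $0<\gamma\le1$, if $\operatorname{Cov}(g_v^2,g_w^2)\le K^4\theta_{vw}^\gamma$ for all inner nodes $v,w$.

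Unless stated otherwise, constants in $\lesssim$ and $\asymp$ depend only on $K$. Regularity implies $p(1-p)\ge1/(4K^2)$. In the next two examples we assume $K^{-2}\le p\le1-K^{-2}$, which gives $|\xi_i|\le K$.

*Example 1. (Arbitrary processes on dendrograms)* In a *dendrogram* the nodes have heights that do not decrease towards the root, and the leaves have height zero. In a *clock model*, one Markov process runs down every lineage and splits into conditionally independent copies at the inner nodes. Each response is drawn from the final state by the same kernel. The process need not be stationary, reversible or time-homogeneous.

Every clock model whose possible states have probability at least $K^{-2}$ at each inner node is $K$-regular. Indeed, $\psi_v=E[\xi_i\mid X_v]$ is the same for all $i\in\mathrm{Off}(v)$. Take $g_v=\psi_v/\|\psi_v\|_2$ and $\theta_v=\|\psi_{\mathrm{pa}(v)}\|_2/\|\psi_v\|_2$. If $\psi_v=0$, append an independent random sign to $X_v$, use it as $g_v$, and put $\theta_v=0$. The inequalities in Eq. 1 hold because a nonnegative function of the state is at most $K^2$ times its mean.

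Suppose further that the process is a stationary irreducible chain with generator $\mathcal L$. Let $\lambda_-\le\lambda_+$ be the extreme eigenvalues of $-(\mathcal L+\mathcal L^*)/2$ on centered functions. For such functions,
$$e^{-\lambda_+t}\|f\|_2\le\|e^{t\mathcal L}f\|_2\le e^{-\lambda_-t}\|f\|_2.$$
Inner nodes at distance $d$ therefore satisfy $\theta_{vw}\ge e^{-\lambda_+d}$ and $\operatorname{Cov}(g_v^2,g_w^2)\le K^4e^{-\lambda_-d}$. So the model is mixing with $\gamma=\lambda_-/\lambda_+$, whatever its overall speed and its response kernel.

*Example 2. (Random active nodes)* On any tree, let the nodes be active independently, with arbitrary probabilities $a_v$. The root and the active nodes draw a success probability $p_v$ from a prior with mean $p$ and standard deviation $\delta$. The other nodes inherit the value of their parent. This is the model of (1) with a random signal, as in (2).

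If the prior is supported in $[p-K\delta,p+K\delta]$, the model is $K$-regular and $1$-mixing. At inner nodes take $g_v=(p_v-p)/\delta$ and $\theta_v=1-a_v$. The conditional variance is then $(1-\theta_v)(1+\theta_vg_{\mathrm{pa}(v)}^2)$, and $\operatorname{Cov}(g_v^2,g_w^2)=\theta_{vw}\operatorname{Var}(g_v^2)$. At leaves take $\theta_i=(1-a_i)\delta/\sqrt{p(1-p)}$.

**B. The detection limit.**

*Theorem 1.* For every $K$-regular model on every tree, the following hold.

1. $\mathrm{KL}(P\,\|\,P_0)\asymp\Psi$. The lower bound remains true when $Y$ is reduced to one suitable quadratic form in $\xi$.
2. $\mathrm{TV}(P,P_0)\asymp\min(1,\sqrt F)$.
3. Along any sequence of trees and $K$-regular models, $P$ is contiguous to $P_0$ if and only if $F$ is bounded.

In particular, no test is consistent when $F$ stays bounded, even if the whole model is known.

**C. An asymptotically most powerful test.** Up to scale, Moran's statistic with weights $\rho_{ij}$ is

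$$\hat\Xi=\frac{\sum_{i<j}\rho_{ij}(Y_i-\bar Y)(Y_j-\bar Y)}{\bar Y(1-\bar Y)},$$

with $0/0=0$. It does not use $p$.

*Theorem 2.* Consider a sequence of trees and $K$-regular, $\gamma$-mixing models, with $K$ and $\gamma$ fixed.

1. If $F/\|R\|^2\to\infty$, then $\hat\Xi/F$ converges in probability to $0$ under $P_0$ and to $1$ under $P$.
2. If they are clock models with $\|B\|\to0$ and $F\to\sigma^2\in(0,\infty)$, then
$$\log\frac{dP}{dP_0}=\hat\Xi-\frac{\sigma^2}{2}+o_{P_0}(1).$$
Moreover, $\hat\Xi$ converges in law to $N(0,\sigma^2)$ under $P_0$ and to $N(\sigma^2,\sigma^2)$ under $P$.

In the second case, let $\Phi$ be the standard normal distribution function and $z_{1-\alpha}$ its quantile. Rejecting when $\hat\Xi>z_{1-\alpha}\sqrt F$ has limiting power $\Phi(\sigma-z_{1-\alpha})$. By the Neyman–Pearson lemma, no test of asymptotic level $\alpha$ does better.

**D. Testing without knowledge of the model.** Perform the merges of a dendrogram in order of height, with children first in case of ties. Call two leaves *joined* once they lie in the same cluster. Make a first cut after the first merge. Make a further cut as soon as the number of joined pairs has at least doubled since the previous one.

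This gives $J$ cuts, with $M_1=1,M_2,\dots,M_J$ joined pairs. Define

$$D_b=\frac1{\sqrt{M_b}}\sum_{\substack{i<j\\ \text{joined at cut }b}}(Y_i-\bar Y)(Y_j-\bar Y),\qquad U=\frac1{\sqrt J}\sum_{b=1}^J\Big(D_b^2-\bar Y^2(1-\bar Y)^2\Big).$$

Each merge adds the product of two cluster sums to the sum over pairs. Hence $U$ takes $O(n)$ operations once the merges are sorted. It depends on the dendrogram only through the sequence of merges.

*Theorem 3.* Let $\alpha,\beta\in(0,1)$.

1. There is a constant $q_\alpha$, depending only on $\alpha$, such that $\Pr(U>q_\alpha)\le\alpha$ on every dendrogram, for i.i.d. Bernoulli responses with any success probability.
2. There is $C=C(\alpha,\beta,K,\gamma)$ such that $P(U>q_\alpha)\ge1-\beta$ for every $K$-regular, $\gamma$-mixing clock model with
$$F\ge C\big(\sqrt{\log n}+\|R\|^2\big).$$
3. There is $c=c(\beta)>0$ such that, on every dendrogram with distinct positive inner heights, every level $\alpha$ test has power at most $\alpha+\beta$ against some $1$-regular, $1$-mixing clock model with $\|R\|\le2$ and $F\ge c\sqrt{\log n}$.

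Thus, for bounded $\|R\|$, ignorance of the process raises the threshold for $F$ from a constant to order $\sqrt{\log n}$, whatever the shape of the dendrogram. Since $F$ scales as the fourth power of the effect size, this is a factor $(\log n)^{1/8}$ in effect size. The constants, including $q_\alpha$, are not computed here.

**E. Extensions to other response distributions.** An upper bound of the same kind holds beyond binary responses. Write $\mathrm{MI}$ for mutual information.

*Theorem 4.* The inequality
$$\mathrm{KL}(P\,\|\,P_0)\le C\sum_{i<j}\mathrm{MI}(Y_i;Y_j)$$
holds in each of the following cases.

1. The model is a clock model whose possible states have probability at least $\pi_*$ at each inner node. The responses take values in any measurable space. Here $C=C(\pi_*)$.
2. The tree has arbitrary edge lengths, and the responses are the leaf states of a stationary, irreducible, reversible continuous-time chain with stationary probabilities at least $\pi_*$. Here $C=C(\pi_*,\lambda_+/\lambda_-)$.

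**F. Comparison with scanning, and the role of the assumptions.**

*Example 3. (Perfect trees)* Consider Example 2 on a perfect tree with $n=2^h$, with a fixed activation probability $1-\theta\in(0,1)$. There are $n2^{k-2}$ pairs that meet $k$ levels above the leaves, so
$$F\asymp n\delta^4\sum_{k=1}^h(2\theta^4)^k.$$
The critical effect size, at which $F\asymp1$, is therefore

$$\delta\asymp\begin{cases}n^{-1/4},&2\theta^4<1,\\ (n\log n)^{-1/4},&2\theta^4=1,\\ (2\theta^2)^{-h/2},&2\theta^4>1.\end{cases}$$

Constants in this example also depend on $\theta$.

If $2\theta^2<1$, the row sums of $R$ are bounded, so $U$ has power tending to one when $\delta\gg n^{-1/4}(\log n)^{1/8}$. For a set $I$ of leaves, $\sum_{i\in I}(p_i-p)$ is a sum of martingale differences, one per node. Their squared bounds add up to $O\big(\delta^2|I|\sum_k(2\theta^2)^k\big)$. Azuma's inequality then gives
$$\max_I|I|^{-1/2}\Big|\sum_{i\in I}(p_i-p)\Big|=O_P(\delta\sqrt{\log n}),$$
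where $I$ ranges over the intervals of a fixed leaf order. So $U$ succeeds in a range of $\delta$ where the standardized signal vanishes on every interval that `treeSeg` examines.

Three examples show why assumptions are needed.

- *The identity in Eq. 1.* Let a hidden state consist of two fair bits, and let three leaves report the two bits and their sum modulo two. Then $F=0$ but $\mathrm{KL}=\log2$.
- *No rare states.* Take $s$ independent clades of size $\lceil\log^2s\rceil$. Each has success probability $3/4$ with probability $s^{-3/4}$, and $1/4$ otherwise. Then $F=O(s^{-1/2}\log^4s)\to0$, yet rejecting when some clade mean exceeds $1/2$ is consistent. Scanning is suited to this sparse regime.
- *Mixing.* Let a fair coin at the root decide whether the hidden process affects the responses at all. Then $\mathrm{TV}(P,P_0)\le1/2$, however large $F$ is.

## 2. Proofs

**A. Two bounds on the divergence.** In this subsection the responses are arbitrary. For an inner node $v$ and $i\in\mathrm{Off}(v)$, let $f_{vi}(y\mid x)$ be the density of $Y_i$ given $X_v=x$, relative to its marginal law $P_i$. Let $X'$ be an independent copy of $X$, and put $Z_v=(X_v,X_v')$ and

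$$k_{vi}(x,x')=\int f_{vi}(y\mid x)f_{vi}(y\mid x')\,dP_i(y)-1\ \ge-1.$$

Viewed as functions of $Z_v$, these satisfy $Ek_{vi}=0$ and $E[k_{vi}\mid Z_{\mathrm{pa}(v)}]=k_{\mathrm{pa}(v)i}$.

For a set $I$ of leaves, let $L_I$ be the density of $Y_I$ relative to $P_0$. For $I\subset\mathrm{Off}(w)$, let $L_{I|x}$ be its density given $X_w=x$. The responses are independent given the inner states, so

$$E_0L_I^2=E\prod_{i\in I}(1+k_{\mathrm{pa}(i)i}),\qquad E_0L_{I|x}^2=E\Big[\prod_{i\in I}(1+k_{\mathrm{pa}(i)i})\,\Big|\,Z_w=(x,x)\Big].\tag*{[2]}$$

Assume there are $H\ge1$ and edge weights $\Theta_v\in[0,1]$, zero at the root, whose path products satisfy

$$|k_{vi}|\le H\Theta_{vi},\qquad\operatorname{Var}(k_{vi}\mid Z_{\mathrm{pa}(v)})\le H^2\Theta_{vi}^2(1-\Theta_v^2)\tag*{[3]}$$

for all inner $v$, all $i\in\mathrm{Off}(v)$ and all states. Put $G(I)=\sum_{i<j;\ i,j\in I}\Theta_{ij}$, and let
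$$C_0=e(1+H),\qquad \varepsilon=\frac1{2C_0H^2}.$$

*Lemma 1.* If $G(I)\le\varepsilon$, then $E_0L_I^2\le1+G(I)/\varepsilon$. If also $I\subset\mathrm{Off}(w)$ for an inner node $w$, then $E_0L_{I|x}^2\le2C_0$ for all $x$.

*Proof.* Fix an inner node $v$, and list the numbers $\Theta_{vi}$, $i\in I\cap\mathrm{Off}(v)$, as $a_1\ge a_2\ge\cdots$. Since $\Theta_{vi}\Theta_{vj}\le\Theta_{ij}$,
$$\Big(\sum_{i\ge2}a_i\Big)^2\le2\sum_{i<j}a_ia_j\le2\varepsilon\le H^{-2}.$$
Consequently

$$\prod_{i\in I\cap\mathrm{Off}(v)}(1+H\Theta_{vi})\le C_0.\tag*{[4]}$$

Reveal the inner states $Z_v$ one at a time, parents first. Let $W_i(t)\ge0$ be the conditional expectation of $1+k_{\mathrm{pa}(i)i}$ after $t$ steps. It equals $1+k_{ui}$, where $u$ is the lowest revealed ancestor of $i$, and it equals $1$ at the start. Define the finite number

$$\Gamma=\max_t\ \max_{I'\subset I}\ E\prod_{i\in I'}W_i(t).$$

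Fix $I'\subset I$. Revealing $v$ changes only the factors with $i\in\mathrm{Off}(v)$. Their increments $\Delta_i$ are conditionally centered, and their old and new values lie in $[0,1+H\Theta_{vi}]$. By Taylor's formula and Eq. 4, their product changes by a centered linear term plus a remainder bounded by $C_0\sum_{i<j}|\Delta_i\Delta_j|$.

The product of the other factors is nonnegative, is already known, and has mean at most $\Gamma$. By Eq. 3 and Cauchy–Schwarz, this step increases $E\prod_{i\in I'}W_i$ by at most

$$\Gamma\,C_0H^2(1-\Theta_v^2)\sum_{\substack{i<j\\ i,j\in I\cap\mathrm{Off}(v)}}\Theta_{vi}\Theta_{vj}.$$

For fixed $i\ne j$, the sum of $(1-\Theta_v^2)\Theta_{vi}\Theta_{vj}$ over their common ancestors telescopes to $\Theta_{ij}$. Hence $\Gamma\le1+\Gamma G(I)/(2\varepsilon)$, which gives $\Gamma\le1+G(I)/\varepsilon$. The first claim now follows from Eq. 2.

For the second claim, start from $Z_w=(x,x)$ and reveal the inner nodes below $w$. The initial products are at most $C_0$ by Eq. 4, so the same argument gives $\Gamma\le C_0+\Gamma/2$. □

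The next lemma removes the restriction that $G$ be small.

*Lemma 2.* The leaves can be partitioned into sets $I_0,I_1,\dots,I_s$, with $I_0$ possibly empty, such that $G(I_0)\le\varepsilon<G(I_k)$ for $k\ge1$ and

$$\mathrm{KL}(P\,\|\,P_0)\le2s\log(2C_0)+G(I_0)/\varepsilon.$$

In particular, $\mathrm{KL}(P\,\|\,P_0)\le C(H)\,G(\{1,\dots,n\})$.

*Proof.* Write $\mathrm{KL}(I)$ for the divergence restricted to $Y_I$. Let $I^*$ be the set of remaining leaves, initially all of them.

If $G(I^*)>\varepsilon$, choose a node $w$ such that $I=I^*\cap\mathrm{Off}(w)$ has $G(I)>\varepsilon$, while the corresponding sets $I',I''$ for its two children have $G\le\varepsilon$. Given $X_w$, the vectors $Y_{I'}$, $Y_{I''}$ and $Y_{I^*\setminus I}$ are independent. Therefore

$$\begin{aligned}\mathrm{KL}(I^*)-\mathrm{KL}(I^*\setminus I)&=\mathrm{KL}(I)+\mathrm{MI}(Y_I;Y_{I^*\setminus I})\\&\le\mathrm{KL}(I)+\mathrm{MI}(Y_I;X_w)\\&=E\log L_{I'|X_w}+E\log L_{I''|X_w}\\&\le2\log(2C_0).\end{aligned}$$

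The last step uses Jensen's inequality and Lemma 1. Remove $I$ and repeat. The final remainder $I_0$ satisfies $\mathrm{KL}(I_0)\le\log E_0L_{I_0}^2\le G(I_0)/\varepsilon$. The last assertion follows because $G$ is superadditive. □

**B. Quadratic forms.** Now consider a $K$-regular model, and write $r=\|R\|\ge1$.

We use the Hanson–Wright inequality (14) in the following form. Let $e$ have independent centered coordinates bounded by $2K$, and let $\zeta=e^\top Ae-Ee^\top Ae$. Then $\|\zeta\|_4\lesssim\|A\|_F$, and $\log E\exp(t\zeta)\lesssim t^2\|A\|_F^2$ whenever $|t|\,\|A\|\le c(K)$.

Let $\mathcal X$ denote the inner states, and put $m_i=E[\xi_i\mid\mathcal X]=\theta_ig_{\mathrm{pa}(i)}$ and $e=\xi-m$. Given $\mathcal X$, the $e_i$ are independent, centered and bounded by $2K$. Since $\xi_i^2=1+\kappa\xi_i$ with $\kappa=(1-2p)/\sqrt{p(1-p)}$, their conditional variances are

$$V_i=1+\kappa m_i-m_i^2,\qquad|\kappa|\le K.\tag*{[5]}$$

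The matrix $N=Emm^\top$ has off-diagonal entries $\rho_{ij}$ and diagonal entries $\theta_i^2$, so $0\preceq N\preceq R$. Let $t_v$ be the vector with entries $\theta_{vi}\mathbb 1_{i\in\mathrm{Off}(v)}$. Telescoping gives

$$N=\sum_{v\text{ inner}}(1-\theta_v^2)\,t_vt_v^\top.\tag*{[6]}$$

For a symmetric matrix $A$ with zero diagonal, decompose

$$\Xi_A:=\tfrac12\xi^\top A\xi=S_A+\ell_A+Q_A,\qquad S_A=\tfrac12m^\top Am,\quad\ell_A=e^\top Am,\quad Q_A=\tfrac12e^\top Ae.$$

Put $s_A=ES_A=\sum_{i<j}a_{ij}\rho_{ij}$ and $\tau_A=\operatorname{tr}(ANAN)$. Then

$$\tau_A\le\|N\|^2\|A\|_F^2,\qquad E\ell_A^2\lesssim\operatorname{tr}(A^2N)\le\|N\|\,\|A\|_F^2,\qquad E[Q_A^2\mid\mathcal X]\lesssim\|A\|_F^2.\tag*{[7]}$$

*Lemma 3.* If $A$ has nonnegative entries, then $ES_A^2\lesssim s_A^2+\tau_A$. If the model is also $\gamma$-mixing, then $\operatorname{Var}S_A\lesssim\tau_A+s_A^{2-\gamma}\tau_A^{\gamma/2}$.

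*Proof.* Let $C_A=\sum_{i<j}a_{ij}\rho_{ij}g_{i\wedge j}^2$, so that $0\le C_A\le K^2s_A$. Reveal the inner states, parents first, and let $m_i(t)$ be the conditional expectation of $m_i$ after $t$ steps.

Just after $i\wedge j$ is revealed, $m_i(t)m_j(t)=\rho_{ij}g_{i\wedge j}^2$. Every later step changes at most one of the two factors. Hence $S_A-C_A$ is the sum over inner nodes $v$ of the martingale differences

$$(g_v-\theta_vg_{\mathrm{pa}(v)})\sum_{j\notin\mathrm{Off}(v)}(At_v)_j\,m_j(t),$$

where $t$ is the step just before $v$ is revealed. By Eq. 1, Jensen's inequality and the nonnegativity of all entries, this difference has second moment at most $K^2(1-\theta_v^2)\,t_v^\top ANAt_v$. Summing with Eq. 6 gives $E(S_A-C_A)^2\le K^2\tau_A$. This proves the first claim.

For $v=i\wedge j$ and $w=k\wedge l$,
$$\rho_{ij}\rho_{kl}\theta_{vw}^2=(\theta_{jv}\theta_{vw}\theta_{wk})(\theta_{lw}\theta_{wv}\theta_{vi})\le N_{jk}N_{li}.$$
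Indeed, a walk between distinct leaves covers the path between them, and a walk from a leaf back to itself uses its edge twice. After multiplication by $a_{ij}a_{kl}$, the right side sums to at most $\tau_A$. Jensen's inequality now gives

$$\sum_{i<j}\sum_{k<l}a_{ij}\rho_{ij}\,a_{kl}\rho_{kl}\,\theta_{i\wedge j,\,k\wedge l}^{\gamma}\le s_A^{2-\gamma}\tau_A^{\gamma/2}.\tag*{[8]}$$

Under mixing, the left side is at least $K^{-4}\operatorname{Var}C_A$. □

We record two further facts. First, replacing $\xi$ by $\xi-\bar\xi\mathbf 1$ changes $\Xi_A$ by

$$\Delta_A=-\sqrt n\,\bar\xi\cdot y_A^\top\xi,\qquad y_A=\frac1{\sqrt n}\Big(A\mathbf 1-\frac{\mathbf 1^\top A\mathbf 1}{2n}\mathbf 1\Big),\qquad|y_A|\le\frac{|A\mathbf 1|}{\sqrt n}.\tag*{[9]}$$

Here $En\bar\xi^2\le r$ and $E(y_A^\top\xi)^2\le r|y_A|^2$, so $E|\Delta_A|\le r\|A\|$. These bounds also hold under $P_0$.

Second, in a clock model $\rho_{ij}=\operatorname{Var}E[\xi_i\mid X_{i\wedge j}]$ is a nonincreasing function of the height of $i\wedge j$. Moreover,

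$$\theta_i^2=\rho_{ij}\ \text{ whenever }i\wedge j=\mathrm{pa}(i),\qquad\text{so that}\qquad\sum_i\theta_i^4\le2F.\tag*{[10]}$$

**C. Proof of Theorem 1.** The density of $Y_i$ given $X_v$ is $1+\theta_{vi}g_v\xi_i$. Hence $k_{vi}=\theta_{vi}^2\eta_v$, where $\eta_v=g_v(X_v)g_v(X_v')$. By Eq. 1,

$$\operatorname{Var}(\eta_v\mid Z_{\mathrm{pa}(v)})\le K^4\big((1-\theta_v^2)^2+2\theta_v^2(1-\theta_v^2)\big)=K^4(1-\theta_v^4).\tag*{[11]}$$

Thus Eq. 3 holds with $H=K^2$ and $\Theta_v=\theta_v^2$. In particular, $G(I)$ is the sum of $\rho_{ij}^2$ over pairs in $I$.

*Part 1.* The eigenvalues $\lambda_k$ of $B$ are at least $-1$ and sum to zero. Therefore

$$\Psi=\sum_k\Big(\frac{\lambda_k}2-\log\Big(1+\frac{\lambda_k}2\Big)\Big)\asymp\sum_k\min(\lambda_k^2,|\lambda_k|)\ge\min(1,2F).$$

The same holds for the quantity $\Psi(I)$ formed from the principal submatrix on $I$. By Fischer's inequality, the determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. For the partition in Lemma 2, this gives
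$$\Psi\ge\sum_{k=0}^s\Psi(I_k)\gtrsim s+G(I_0)\gtrsim\mathrm{KL}(P\,\|\,P_0).$$

Conversely, obtain $A$ from $B$ by truncating its eigenvalues to $[-1,1]$. Then $\|A\|\le1$ and $\|A\|_F^2\le\operatorname{tr}(AB)\asymp\Psi$. Apply the variational inequality $\mathrm{KL}\ge E_P\varphi-\log E_0e^\varphi$ with $\varphi=t(\xi^\top A\xi-\operatorname{tr}A)$. For a small $t=t(K)>0$, Hanson–Wright gives
$$\mathrm{KL}\ge t\operatorname{tr}(AB)-Ct^2\|A\|_F^2\gtrsim\Psi.$$
This argument uses only the laws of $\xi^\top A\xi$.

*Part 2.* Let $L=dP/dP_0$, and suppose first that $F\le\varepsilon$. Lemma 1 gives $\|L-1\|_2\lesssim\sqrt F$, with norms taken under $P_0$. This is the upper bound. By Hölder's inequality,
$$F=E_0[(L-1)\Xi_B]\le\|L-1\|_1^{1/2}\|L-1\|_2^{1/2}\|\Xi_B\|_4\lesssim\|L-1\|_1^{1/2}F^{3/4},$$
which is the lower bound.

If $F>\varepsilon$, the upper bound is trivial. For the lower bound, keep each response with probability $(\varepsilon/F)^{1/4}$, and otherwise redraw it from Bernoulli$(p)$. This preserves $P_0$ and $K$-regularity, reduces $F$ to $\varepsilon$, and cannot increase total variation. The first case then applies.

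*Part 3.* If $F$ is bounded, so is the divergence. Contiguity follows from $P(\mathcal E)\log(1/P_0(\mathcal E))\le\mathrm{KL}+\log2$, which holds for every event $\mathcal E$.

Suppose instead that $F\to\infty$ along a subsequence. Then $P_0(\Xi_B\ge F/2)\le4/F\to0$. Since $r\le1+\sqrt{2F}$, Lemma 3 and Eq. 7 give $E_P\Xi_B^2\lesssim F^2$. As $E_P\Xi_B=F$, Cauchy–Schwarz yields
$$P(\Xi_B\ge F/2)\ge\frac{F^2}{4E_P\Xi_B^2}\gtrsim1.\qquad\square$$

**D. Proof of Theorem 2.** In both parts $r/n\to0$. For Part 1 this follows from $F\le n^2$, and for Part 2 from $2F\le n\|B\|^2$. Hence $\bar Y-p\to0$ in probability, and Eq. 9 gives, under both laws,
$$\hat\Xi=(1+o_P(1))\big(\Xi_B+O_P(r\|B\|)\big).$$

*Part 1.* Here $r\|B\|\le r^2=o(F)$ and $\tau_B\le2r^2F=o(F^2)$. Under $P$, Lemma 3 and Eq. 7 give $\Xi_B/F\to1$. Under $P_0$ we have $E_0\Xi_B^2=F$, so $\Xi_B/F\to0$.

*Part 2.* It suffices to prove the claims for $\Xi_B$. By Eq. 10,
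$$\max_i\theta_i\to0,\qquad\|N\|\le2\|B\|\to0,\qquad\|N\|_F^2\le4F.$$

*Step 1: limit laws.* We use de Jong's central limit theorem (15). It states that a standardized quadratic form in independent, uniformly bounded, standardized variables is asymptotically normal if its symmetric matrix $A$ has zero diagonal and $\|A\|/\|A\|_F\to0$. This gives the limit under $P_0$.

Under $P$, Eq. 5 shows that $V_i\to1$ uniformly in $i$ and in the inner states. The same theorem, applied conditionally, gives $Q_B\Rightarrow N(0,\sigma^2)$. Also $\ell_B\to0$ and $S_B\to\sigma^2$ in probability, by Eq. 7 and Lemma 3.

*Step 2: $\limsup E_0L^2\le e^{\sigma^2}$.* Put $w_i=\theta_i^2\eta_{\mathrm{pa}(i)}$ and $b_v=|t_v|^2$. Since $N\ge t_vt_v^\top$ entrywise, we have $b_v\le\|N\|$. The variable
$$W=\sum_iw_i=\sum_{v\text{ inner}}b_v(\eta_v-\theta_v^2\eta_{\mathrm{pa}(v)})$$
is the final value of a martingale whose increments tend to zero uniformly. By Eq. 11 and telescoping, its predictable variation satisfies
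$$\langle W\rangle\le K^4\sum_vb_v^2(1-\theta_v^4)=K^4\|N\|_F^2=O(1).$$
The conditional moment generating function of each increment $\Delta$ is at most $\exp\big((1+o(1))\lambda^2\operatorname{Var}(\Delta\mid\text{past})/2\big)$. Hence $E\exp(\lambda W-\lambda^2\langle W\rangle/2)\le1+o(1)$ for each fixed $\lambda$.

Since $\sum_i|w_i|^3\to0$ uniformly, Eq. 2 gives
$$E_0L^2=(1+o(1))\,E\Big[e^{W-\langle W\rangle/2}\cdot e^{(\langle W\rangle-\sum_iw_i^2)/2}\Big].$$
The first factor has mean at most $1+o(1)$ and bounded second moment. The second factor is bounded. It therefore suffices to show that $\langle W\rangle-\sum_iw_i^2\to2\sigma^2$ in probability.

Telescoping once more,
$$\begin{aligned}\sum_iw_i^2+2\sum_{i<j}\rho_{ij}^2\eta_{i\wedge j}^2&=\sum_vb_v^2\big(\eta_v^2-\theta_v^4\eta_{\mathrm{pa}(v)}^2\big)\\&=\langle W\rangle+\sum_vb_v^2\big(\eta_v^2-E[\eta_v^2\mid Z_{\mathrm{pa}(v)}]\big).\end{aligned}$$
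The last sum is a martingale. Its variance is $\lesssim\sum_vb_v^4(1-\theta_v^4)\le\|N\|^2\|N\|_F^2\to0$.

The sum $\sum_{i<j}\rho_{ij}^2\eta_{i\wedge j}^2$ has mean $F$. Its variance tends to zero by Eq. 8 with $A=B$, because
$$\operatorname{Cov}(\eta_v^2,\eta_w^2)=\big(1+\operatorname{Cov}(g_v^2,g_w^2)\big)^2-1\le3K^8\theta_{vw}^\gamma.$$

*Step 3: the likelihood ratio.* We finish with the $L^2$ argument familiar from small subgraph conditioning (16). Let $\zeta\sim N(0,\sigma^2)$ and $\varphi_M(x)=\min(e^{x-\sigma^2/2},M)$. Expanding the square and using Steps 1 and 2,
$$\limsup E_0\big(L-\varphi_M(\Xi_B)\big)^2\le E\big(e^{\zeta-\sigma^2/2}-\varphi_M(\zeta)\big)^2.$$
The right side tends to zero as $M\to\infty$. Since $\Xi_B$ is tight, $\log L=\Xi_B-\sigma^2/2+o_{P_0}(1)$. □

**E. Proof of Theorem 3.** Let $A_b$ have entry $M_b^{-1/2}$ at the pairs $i\ne j$ joined at cut $b$, and zero elsewhere. Let $\bar d_i=\sum_b(A_b^2)_{ii}$.

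*Lemma 4.* We have $2\le M_{b+1}/M_b<6$ and $J\asymp\log n$. With universal constants,
$$\|A_b\|_F^2=2,\qquad\operatorname{tr}(A_bA_c)\le2\cdot2^{-|b-c|/2},\qquad\|A_bA_c\|_F\le3\cdot2^{-|b-c|/4},$$
$$\sum_b|A_b\mathbf 1|\lesssim\sqrt n,\qquad|\bar d|\lesssim1.$$

*Proof.* Suppose $M\ge1$ pairs are joined. Merging clusters of sizes $a$ and $a'$ adds $aa'\le2M$ pairs. If $a,a'\ge2$, this follows from $aa'\le(a^2+a'^2)/2$ and $a^2\le4\binom a2$; otherwise it is immediate. This proves the bound on the ratios. Since also $M_J\le\binom n2<2M_J$, we get $J\asymp\log n$.

At cut $b$, every cluster has at most $2\sqrt{M_b}$ leaves. Let $d_b(i)$ be the number of leaves joined to $i$. Then $\sum_id_b(i)=2M_b$, so $\sum_id_b(i)^2\le4M_b^{3/2}$.

For $b\le c$ we have $\operatorname{tr}(A_bA_c)=2\sqrt{M_b/M_c}$. Row $i$ of $A_bA_c$ has at most $2\sqrt{M_c}$ nonzero entries, each at most $d_b(i)/\sqrt{M_bM_c}$. Hence $\|A_bA_c\|_F^2\le8\sqrt{M_b/M_c}$.

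Finally, $|A_b\mathbf 1|\le2M_b^{1/4}$, and the diagonal of $A_b^2$ has Euclidean norm at most $2M_b^{-1/4}$. Summing these geometric bounds proves the last two claims. □

*Lemma 5.* Let $e_i$ be independent, centered and bounded by $2K$, with variances $V_i$. Let $z_1,\dots,z_J$ be fixed vectors, and put $Q_b=\frac12e^\top A_be$ and $W=\sum_b(Q_b^2+2Q_b\,z_b^\top e)$. Then
$$EW=\sum_b\sum_{i<j}(A_b)_{ij}^2V_iV_j,\qquad\operatorname{Var}W\lesssim J+\sum_b|z_b|^2.$$

*Proof.* The formula for the mean follows from independence. As $W$ is at most quadratic in each coordinate, the Efron–Stein inequality gives
$$\operatorname{Var}W\lesssim E|\nabla W|^2+\sum_iE(\partial_i^2W)^2.$$

We have $\nabla W=2\sum_b(Q_b+z_b^\top e)A_be+2\sum_bQ_bz_b$. By the Hanson–Wright and Hoeffding inequalities, together with Lemma 4,
$$\|Q_b+z_b^\top e\|_4\lesssim1+|z_b|,\qquad\|e^\top A_bA_ce\|_2+|EQ_bQ_c|\lesssim2^{-|b-c|/4}.$$
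Hölder's inequality then gives
$$E|\nabla W|^2\lesssim\sum_{b,c}2^{-|b-c|/4}(1+|z_b|)(1+|z_c|)\lesssim J+\sum_b|z_b|^2.$$

Next, $\partial_i^2W=2\sum_b(A_be)_i^2+4\sum_bz_{bi}(A_be)_i$. Hence $E(\partial_i^2W)^2\lesssim\bar d_i^{\,2}+\bar d_i\sum_bz_{bi}^2$. Sum over $i$ and use $|\bar d|\lesssim1$. □

*Part 1.* Apply Lemma 5 with $e_i=Y_i-p$, $K=1$ and $z_b=0$. It gives
$$\sum_bQ_b^2=Jp^2(1-p)^2+O_P(\sqrt J).$$
By Eq. 9, $D_b=Q_b-\sqrt n\,\bar e\cdot y_{A_b}^\top e$, and $\sum_b|y_{A_b}|\lesssim1$ by Lemma 4. Thus $\sum_b(D_b^2-Q_b^2)=O_P(1)$. Replacing $p$ by $\bar Y$ costs $O_P(J/\sqrt n)=O_P(1)$.

All these bounds are uniform in $n$, $p$ and the dendrogram. So $U$ is uniformly tight, and $q_\alpha$ exists.

*Part 2.* It suffices to show that $U\to\infty$ in probability along any sequence with $F/(\sqrt{\log n}+r^2)\to\infty$.

Put $\mu_b=s_{A_b}$ and $\Lambda=|\mu|^2$. Fewer than $5M_b$ pairs become joined between cut $b$ and the next cut, or the root if $b=J$. By monotonicity, each has correlation at most $\mu_b/\sqrt{M_b}$, the average over the pairs already joined. The first pair contributes $\mu_1^2$ to $F$. Hence
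$$F\le6\Lambda,\qquad\text{and so}\qquad\sqrt J+r^2=o(\Lambda).$$

Let $\bar A_b=M_b^{-1/2}\sum_{\mathcal C}\mathbf 1_{\mathcal C}\mathbf 1_{\mathcal C}^\top$, where $\mathcal C$ runs over the clusters at cut $b$ with at least two leaves. This matrix is positive semidefinite, dominates $A_b$ entrywise, and has norm at most $2$. By Eq. 10, $\operatorname{tr}(\bar A_bN)\le4\mu_b$. Therefore

$$\tau_{A_b}\le16\mu_b^2,\qquad\operatorname{tr}(A_b^2N)\le8\mu_b.\tag*{[12]}$$

Let $\Xi,S,\ell,Q\in\mathbb R^J$ collect the variables of Section 2B for $A_1,\dots,A_J$. Then
$$|\Xi|^2=|S+\ell|^2+2S^\top Q+W,$$
where $W$ is as in Lemma 5, conditionally on $\mathcal X$, with $z_b=A_bm$. We treat the three terms in turn.

- For $A=\sum_b\mu_bA_b$ we have $s_A=\Lambda$ and $\|A\|_F^2\lesssim\Lambda$, so $\tau_A\lesssim r^2\Lambda=o(\Lambda^2)$. Lemma 3 and Eq. 7 give $\mu^\top(S+\ell)=(1+o_P(1))\Lambda$. By Cauchy–Schwarz, $|S+\ell|^2\ge(1-o_P(1))\Lambda$.
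- Conditioning on $\mathcal X$ and using Lemma 4 gives $E(S^\top Q)^2\lesssim E|S|^2$. This is $\lesssim\Lambda$ by Lemma 3 and Eq. 12.
- By Lemma 5 and Eq. 12, $E\operatorname{Var}(W\mid\mathcal X)\lesssim J+\sqrt{J\Lambda}=o(\Lambda^2)$. By Eq. 5, $V_iV_j\ge1+\kappa(m_i+m_j)-C(\theta_i^2+\theta_j^2)$. Using $|\bar d|\lesssim1$ and Eq. 10,
$$E[W\mid\mathcal X]\ge J+\kappa\,\bar d^\top m-C\sum_i\bar d_i\theta_i^2=J-O_P(\sqrt r+\sqrt F).$$

Together these give $|\Xi|^2\ge J+(1-o_P(1))\Lambda$.

It remains to account for $\bar Y$. We have $D_b=p(1-p)(\Xi_b+\Delta_{A_b})$, and $E\Xi_b^2\lesssim1+\mu_b^2$ by Lemma 3 and Eqs. 7 and 12. Eq. 9 and Lemma 4 then give
$$\sum_b|\Xi_b\Delta_{A_b}|=O_P(r\sqrt\Lambda)=o_P(\Lambda).$$
Also $J|\bar Y-p|=O_P(J\sqrt{r/n})=o_P(\Lambda)$. Thus
$$\sqrt J\,U\ge p^2(1-p)^2(1-o_P(1))\Lambda,$$
and $U\to\infty$ in probability.

*Part 3.* We hide the dependence at a few random cuts, adapting the usual prior for sparse detection (17). Let $s=\lfloor\sqrt J\rfloor$. Divide the first $s^2$ cuts into $s$ groups of size $s$. Form a set $\mathcal S$ by choosing one cut uniformly from each group, independently. For a small $a>0$, put
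$$B_{\mathcal S}=a\sum_{b\in\mathcal S}A_b.$$

The Cotlar–Stein lemma (18) states that symmetric matrices with $\|A_bA_c\|\le\omega(b-c)^2$ satisfy $\|\sum_bA_b\|\le\sum_{k\in\mathbb Z}\omega(k)$. By Lemma 4, $\|B_{\mathcal S}\|\le1$ when $a$ is below a universal constant.

Since the heights are distinct, the off-diagonal entries of $B_{\mathcal S}$ are a nonincreasing function $\rho(h)\in[0,1]$ of the height of $i\wedge j$. Set $\rho(0)=1$. Run a symmetric $\pm1$ chain whose correlation between heights $h>h'$ is $\sqrt{\rho(h)/\rho(h')}$, with $0/0=0$, and observe its leaf states. This clock model has $p=1/2$, is $1$-regular and $1$-mixing, and satisfies
$$R=\mathrm{Id}+B_{\mathcal S},\qquad\|R\|\le2,\qquad F\ge a^2s\gtrsim a^2\sqrt{\log n}.$$

In such a model, $E\prod_{i\in I}\xi_i$ vanishes when $|I|$ is odd. When $|I|$ is even, it equals the product of $\rho_{ij}$ over the pairing of $I$ by edge-disjoint paths (7). This pairing depends only on the tree. Parseval's identity therefore gives, for the likelihood ratios of two such models,
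$$E_0L_{\mathcal S}L_{\mathcal S'}\le\prod_{i<j}(1+\rho_{ij}\rho'_{ij})\le\exp\Big(a^2\sum_{b\in\mathcal S}u_b\Big),\qquad u_b=\sum_{c\in\mathcal S'}2^{-|b-c|/2}.$$

Here $u_b\le6$ and $\sum_bu_b\le6s$. Take $a^2\le1/6$, use $e^x\le1+2x$ on $[0,1]$, and average over the independent choices that form $\mathcal S$. The result is at most
$$\exp\Big(\frac{2a^2}s\sum_bu_b\Big)\le e^{12a^2}.$$
So the mixture of these models lies within total variation $\frac12(e^{12a^2}-1)^{1/2}$ of $P_0$. For small $a=a(\beta)$ this is at most $\beta$, and the average power of any level $\alpha$ test is at most $\alpha+\beta$. □

**F. Proof of Theorem 4.** Let $\chi^2_{ij}=E_0L_{\{i,j\}}^2-1$. In both cases $L_{\{i,j\}}\le1/\pi_*$. Since $x\log x-x+1\ge\pi_*(x-1)^2/2$ on $[0,1/\pi_*]$, we have $\chi^2_{ij}\le2\,\mathrm{MI}(Y_i;Y_j)/\pi_*$. By Lemma 2, it suffices to verify Eq. 3 with weights satisfying $\Theta_{ij}\le\chi^2_{ij}$.

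Every possible value of $Z_v$ has probability at least $\pi_*^2$. So a nonnegative function of $Z_v$ is at most $\pi_*^{-2}$ times its mean.

In the first case, $k_{vi}=k_v$ does not depend on $i$, and $|k_v|\le1/\pi_*$. Put $\Theta_i=\pi_*\|k_{\mathrm{pa}(i)}\|_2$ at leaves. Put $\Theta_v=\|k_{\mathrm{pa}(v)}\|_2/\|k_v\|_2$ at inner nodes other than the root, with $0/0=0$. Then $\Theta_{vi}=\pi_*\|k_v\|_2$, and the conditional variance of $k_v$ has mean $\|k_v\|_2^2(1-\Theta_v^2)$. Hence Eq. 3 holds with $H=\pi_*^{-2}$. Finally,
$$\chi^2_{ij}=\|k_{i\wedge j}\|_2^2\ge\Theta_{ij}.$$

In the second case, let $\phi_a$ be orthonormal centered eigenfunctions of $-\mathcal L$, with eigenvalues $\lambda_a\in[\lambda_-,\lambda_+]$. There are fewer than $1/\pi_*$ of them. If $v$ and $i$ are at distance $d$, then
$$k_{vi}(x,x')=\sum_ae^{-2\lambda_ad}\phi_a(x)\phi_a(x').$$
Put $\Theta_v=e^{-2\lambda_-l_v}$, where $l_v$ is the length of the edge above $v$. Since $\sum_a\phi_a^2\le1/\pi_*$, we have $|k_{vi}|\le\Theta_{vi}/\pi_*$. The conditional variance of $k_{vi}$ has mean
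$$\sum_ae^{-4\lambda_ad}(1-e^{-4\lambda_al_v})\le\frac{\lambda_+}{\pi_*\lambda_-}\,\Theta_{vi}^2(1-\Theta_v^2).$$
This proves Eq. 3. For leaves at distance $d_{ij}$, we have $\chi^2_{ij}=\sum_ae^{-2\lambda_ad_{ij}}\ge\Theta_{ij}$. □
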